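# Exact Learning Curves for Ontologies and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask exactly how much an unlabeled example is worth to a learner that knows an ontology. In the model of Balcan, Blum and Mansour, with views independent given the labeling and sample size proportional to the logarithm of the class size, we determine the limiting minimax error, constants included. The answer is one variational formula, valid for every ontology and every proportion of labeled data.

At small error the formula becomes an exchange rate. For each category, an unlabeled example is worth a fraction of a labeled one, and this fraction is a Jensen–Shannon divergence.

## 1. Introduction

**Overview** Balcan et al. (2013) showed that $L$ classifiers, each with its own features, can be learned without labels when an ontology restricts their joint output. Their method bounds the error of a hypothesis in terms of how often it violates the ontology. This gives sufficient sample sizes for several families of ontologies, but it does not say how well the best learner can do. We compute that optimum.

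**Motivation** The designer of a system like NELL can collect more text, buy labels, or add categories that constrain the existing ones. Choosing among these requires an exchange rate. Sample bounds that hold up to constant factors cannot supply one, since the exchange rate is itself a constant factor.

**Our Results** Suppose the target lies in a finite class $\mathcal H$ of $L$-tuples of classifiers, and we have $m$ examples, a fraction $\lambda\ge 0$ of them labeled. We let $m\to\infty$ with $\ln|\mathcal H|/m$ fixed.

Our main result (Theorem 7) gives the limiting minimax error at all but countably many values of this ratio. For $\lambda=0$ it has a simple reading. An ontology makes the labels redundant. A learner can compress each view to a bounded number of bits while losing only $\ln|\mathcal H|/m$ nats of that redundancy, and for the worst class it can extract nothing more.

For the product classes $C^L$ of Balcan et al., a companion formula gives the whole curve up to a factor $O(\log^2 L)$ in the sample size. It is exact at small error, where the optimal probability of getting some category wrong is asymptotic to

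$$\frac{\log_2|C|}{2m}\,\max_\pi\sum_{i=1}^L\frac1{\lambda+(1-\lambda)J_i(\pi)} .$$

Here $\pi$ ranges over the admissible label distributions. The quantity $J_i$ is the Jensen–Shannon divergence, in bits, between the laws of the other labels given the two values of label $i$. In particular, when each example belongs to exactly one category, labels do not even improve the leading constant.

We also find the exact sample size at which learning begins, and the whole curve in closed form for parity ontologies. For co-training with balanced classes and a vanishing fraction of labels, the curve is

$$\tfrac12\Big(1-\sqrt{1-2\log_2|C|/m}\Big),\qquad m\ge 2\log_2|C|.$$

These results are information-theoretic. They keep $L$ fixed and assume full independence given the labeling.

**Related Work** Sample bounds for co-training (Blum & Mitchell, 1998; Dasgupta et al., 2001), ontologies (Balcan et al., 2013) and neuro-symbolic learning (Wang et al., 2023; He & Li, 2025) do not identify the minimax constant. Goldwasser et al. (2022) obtain bounds tight up to constants for a random model of unsupervised translation. We know of no earlier exact minimax curve in these settings.

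For supervised learning, our scaling is that of Haussler et al. (1996), and the constant $\frac12\log_2|C|$ arises in the analysis of Haussler et al. (1994). Comparing key length with redundancy is Shannon's (1949) unicity argument. Learning by maximizing the information shared between views goes back to Becker & Hinton (1992). Our upper bound combines progressive mixtures (Yang & Barron, 1999) with the empirical mutual information scores of universal decoding (Csiszár & Körner, 1981). Our lower bound is a soft-covering argument (Wyner, 1975; Steinberg, 1998).

## 2. The model

**Learning model:** An example is $x=(x_1,\dots,x_L)\in X_1\times\dots\times X_L$. Its labeling is $y=(c_1^*(x_1),\dots,c_L^*(x_L))\in\{0,1\}^L$, where $c^*$ lies in a known finite class $\mathcal H$. We write $\pi$ for the law of $y$, and $p_i=\Pr[y_i=1]$. We assume *independence given the labeling* (IGL): given $y$, the views are independent and the law of $x_i$ depends only on $y_i$.

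Each training example also carries a field $x_0$, which independently equals $y$ with probability $\lambda$ and is otherwise blank. The learner outputs arbitrary functions $h_i:X_i\to\{0,1\}$ and pays $\mathbf E\,\ell(y,h(x))$ for a fixed real-valued loss $\ell$. The main example is $\mathrm{err}(h)=\Pr[h(x)\ne y]$. Entropies are in nats.

**Ontology:** An ontology is a set $R\subseteq\{0,1\}^L$ of legal labelings. The learner knows that $\pi$ lies in a nonempty closed set $\Pi$ of distributions on $R$. The standard choice is $\Pi_\alpha(R)$, the distributions on $R$ with $0<\alpha\le p_i\le 1/3$ for all $i$.

**Learning curves:** Fix $L,\Pi,\lambda,\ell$ and $t>0$. Define

$$\mathrm{opt}_m(t)=\sup_{\mathcal H:\ \ln|\mathcal H|\le tm}\ \ \inf_{\text{learner}}\ \ \sup_{\text{target, distribution}}\ \mathbf E\,\ell(y,h(x)),$$

where the expectation includes the $m$ training examples. Define $\mathrm{opt}^\times_m(t)$ in the same way over classes $C_1\times\dots\times C_L$ with $\ln|C_i|\le tm$ for each $i$.

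### 2.1. Intuition and high-level idea

A *sketch* is a tuple $V=(x_0,V_1(x_1),\dots,V_L(x_L))$, where each $V_i$ is a finite-valued function. It represents what the learner has understood about each view.

An *explanation* is a joint law $P$ of $y$ and a finite-valued $U=(U_0,\dots,U_L)$ such that:

- the law of $y$ is in $\Pi$;
- given $y$, the coordinates of $U$ are independent;
- $U_0$ is generated like $x_0$, and for $i\ge1$ the law of $U_i$ depends only on $y_i$.

By IGL, the law of $(y,V)$ is an explanation for every sketch $V$. The *deficit* of a set $A\subseteq[L]$ is

$$G_P(A)=\sum_{i\in A}H(y_i\mid U_i)-H(y_A\mid U).$$

For a sketch we write $G_V$. Let $\mathrm{TC}$ denote total correlation, the sum of the marginal entropies minus the joint entropy. Since $H(U_1,\dots,U_L\mid y)=\sum_iH(U_i\mid y_i)$,

$$G_P([L])=(1-\lambda)\big(\mathrm{TC}(y)-\mathrm{TC}(U_1,\dots,U_L)\big)+\lambda\sum_iH(y_i\mid U_i).\tag{1}$$

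The deficit is the evidence per example that the sketch leaves unused. We will show that a learner can improve its sketch until this evidence, summed over the sample, is at most $\ln|\mathcal H|$.

The learner must then predict with a *rule* $g(U)=(g_1(U_1),\dots,g_L(U_L))$. It can estimate the law of $U$, but several explanations may share that law. For a set $\mathcal J$ of explanations we therefore define

$$\mathrm{val}(\mathcal J)=\sup\ \min_g\sum_zq_z\,\mathbf E_{P_z}\ell(y,g(U)).$$

The supremum is over finite families $P_z\in\mathcal J$ that induce the same law of $U$, and over probability weights $q_z$. If $\lambda>0$, the law of $U$ determines the explanation, so families of size one suffice. The two curves are

$$\Phi(t)=\mathrm{val}\{P:G_P([L])\le t\},\qquad \Phi^\times(t)=\mathrm{val}\{P:G_P(A)\le t|A|\text{ for all }A\}.$$

Both are nondecreasing. We write $\Phi(t-)$ and $\Phi(t+)$ for one-sided limits.

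## 3. Redundancy-based learning

Say that $W$ *refines $V$ on $A$* if $W_i$ determines $V_i$ for $i\in A$, and $W_i=V_i$ otherwise. The *gain* of the refinement is

$$\gamma=\sum_{i\in A}H(W_i\mid V_i)-H(W\mid V).$$

It depends only on the law of $W$, so the learner can estimate it.

**Lemma 1** *The deficit is nonnegative, monotone and supermodular in $A$. If $W$ refines $V$ on $A$, then for every $B\supseteq A$,*

$$G_V(B)-G_W(B)=\gamma\le\sum_{i\in A}I(y_i;W_i\mid V_i).$$

**Proof:** We have $G(\emptyset)=0$. Adding $i$ to $A$ increases $G$ by $H(y_i\mid U_i)-H(y_i\mid y_A,U)$, which is nonnegative and nondecreasing in $A$. This gives the first claim. Next,

$$G_V(B)-G_W(B)=\sum_{i\in A}I(y_i;W_i\mid V_i)-I(y_B;W\mid V).$$

This equals $\gamma$, because IGL gives $H(W\mid V,y_B)=\sum_{i\in A}H(W_i\mid V_i,y_i)$. ■

### 3.1. Refining a sketch

Let $\mathcal H_A$ be the projection of $\mathcal H$ to the categories in $A$. For a distribution $Q$ on pairs $(a,v)$, with $a\in\{0,1\}^A$ and $v$ a value of $V$, put

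$$\Gamma(Q)=\sum_{i\in A}H(a_i\mid v_i)-H(a\mid v)\in[0,L].$$

Let $M$ be the number of such pairs.

**Algorithm Refine:** Given a sketch $V$, a set $A$, $m$ fresh examples, and integers $n,k$:

1. Split the examples into $N=\lfloor m/n\rfloor$ blocks $B_1,\dots,B_N$ of size $n$.
2. For $h\in\mathcal H_A$ and a block $B$, let $S_h(B)=(n+1)^{-M}e^{n\Gamma(\hat Q)}$, where $\hat Q$ is the empirical law of $(h(x),V)$ on $B$.
3. Let $w_b$ be the distribution on $\mathcal H_A$ with $w_b(h)\propto\prod_{b'<b}S_h(B_{b'})$. Let $\bar w=\frac1N\sum_bw_b$.
4. Draw $h^1,\dots,h^k$ independently from $\bar w$. Output $W_i=(V_i,h_i^1,\dots,h_i^k)$ for $i\in A$, and $W_i=V_i$ otherwise.

**Lemma 2** *Fix $\eta>0$ and the alphabets of $V$. There are $n,k,m_0$, independent of the class and the distribution, such that for $m\ge m_0$, with probability at least $1-\eta$,*

$$G_W(A)\le\frac{\ln|\mathcal H_A|}m+\eta .$$

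**Proof:** We may assume $\ln|\mathcal H_A|\le Lm$, since $G_W\le L$. For a distribution $w$ on $\mathcal H_A$, let

$$f(w)=\frac1n\,\mathbf E_B\ln\sum_hw(h)S_h(B),$$

where $B$ is a fresh block. Once $n$ is fixed, all scores lie in a fixed compact subinterval of $(0,\infty)$.

*The target scores well.* Let $w^*$ be the point mass on $c_A^*$. The function $\Gamma$ is uniformly continuous, and equals $G_V(A)$ at the law of $(y_A,V)$. So for $n$ large, uniformly over distributions, $f(w^*)\ge G_V(A)-\eta/3$.

*The mixture scores almost as well.* By telescoping,

$$\sum_b\ln\sum_hw_b(h)S_h(B_b)=\ln\Big(\frac1{|\mathcal H_A|}\sum_h\prod_bS_h(B_b)\Big)\ge\sum_b\ln S_{c_A^*}(B_b)-\ln|\mathcal H_A|.$$

Each $w_b$ depends only on earlier blocks. Apply Azuma's inequality to the sums over $b$ on the two sides, and use concavity of $f$. For $m$ large, with probability at least $1-\eta/2$,

$$f(\bar w)\ge\frac1N\sum_bf(w_b)\ge f(w^*)-\frac{\ln|\mathcal H_A|}m-\frac\eta3 .$$

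*Sampling loses little.* Let $\hat w$ be the empirical distribution of $h^1,\dots,h^k$. For each block, the $\hat w$-average of the scores is an unbiased estimate of the $\bar w$-average, with variance $O(1/k)$. Hence $\mathbf E|f(\hat w)-f(\bar w)|=O(k^{-1/2})$. For $k$ large, $f(\hat w)\ge f(\bar w)-\eta/3$ with probability at least $1-\eta/2$.

*A high score certifies gain.* Let $\mu$ be the law of $W$. Let $\nu$ be obtained by drawing $V$ from its true law and then drawing the $W_i$ independently, each from its law given $V_i$. Then $\mathrm{KL}(\mu\|\nu)=\gamma$.

Under $\nu$, the pair $(h^j(x),V)$, read off from $W$, has a law of the form $Q_0(v)\prod_iQ_0(a_i\mid v_i)$. For any such $Q_0$, the chain rule gives $\mathrm{KL}(Q\|Q_0)\ge\Gamma(Q)$ for all $Q$. There are at most $(n+1)^M$ empirical laws, and $Q$ occurs with probability at most $e^{-n\mathrm{KL}(Q\|Q_0)}$. So each $S_{h^j}$ has mean at most 1 under $\nu^n$, and so does their average $\bar S$. By the variational formula for relative entropy,

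$$nf(\hat w)=\mathbf E_{\mu^n}\ln\bar S\le n\,\mathrm{KL}(\mu\|\nu)+\ln\mathbf E_{\nu^n}\bar S\le n\gamma .$$

Together, the four steps give $\gamma\ge G_V(A)-\ln|\mathcal H_A|/m-\eta$. Now apply Lemma 1. ■

### 3.2. From a sketch to a classifier

The next step is the only one in which the learner consults the ontology.

**Lemma 3** *Let $\mathcal J$ be a nonempty closed set of explanations on fixed alphabets, and let $\eta>0$. There is a procedure that uses a bounded number of draws of $U$ and, under every $P\in\mathcal J$, returns a rule of expected loss at most $\mathrm{val}(\mathcal J)+\eta$.*

**Proof:** Fix a law $\mu$ of $U$. There are finitely many rules. By the minimax theorem, some random rule $g^\mu$ has loss at most $\mathrm{val}(\mathcal J)$ under every $P\in\mathcal J$ that induces $\mu$. If there is no such $P$, choose $g^\mu$ arbitrarily.

The $P\in\mathcal J$ under which $g^\mu$ has loss at least $\mathrm{val}(\mathcal J)+\eta/2$ form a compact set. The laws they induce therefore miss an open neighborhood $O_\mu$ of $\mu$. These neighborhoods cover the simplex, so for some $\xi>0$ every ball of radius $\xi$ lies in one of them.

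Estimate the law of $U$ to within $\xi$, with sufficiently small failure probability. Return $g^\mu$ for an $O_\mu$ containing the $\xi$-ball around the estimate. ■

**Theorem 4** $\ \limsup_m\mathrm{opt}_m(t)\le\Phi(t+)$.

**Proof:** Start with constant $V_1,\dots,V_L$. Run Refine with $A=[L]$ on all but a bounded number of the examples. Apply Lemma 3 to the remaining examples, with $\mathcal J$ the explanations on the alphabets of $W$ that satisfy $G_P([L])\le t+2\eta$. For large $m$ the expected loss is at most $\Phi(t+2\eta)+O(\eta)$. Let $\eta\to0$. ■

### 3.3. Product classes

For a product class we want every subset to have small deficit. Refining on one subset can raise the deficit of another, so we work in rounds with a growing penalty.

**Theorem 5** *Let $r=\lfloor\log_2L\rfloor+1$. Then $\limsup_m\mathrm{opt}_m^\times(t)\le\Phi^\times(3r^2t)$.*

**Proof:** Take $\eta\le t/6$, and put $\tau=rt+2\eta$ and $\kappa_j=3(j-1)\tau$. Reserve $o(m)$ examples for estimation, and split the rest into $r$ equal batches. Let $V^0$ have constant $V_1,\dots,V_L$.

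In round $j$, run Refine from $V^{j-1}$ on batch $j$, once for every nonempty $A$. Call the resulting gain $\gamma_j(A)$, and estimate it to within $\eta$. For $A=\emptyset$, keep the sketch and set the gain to zero. Let $A_j$ maximize the estimated gain minus $\kappa_j|A|$, and let $V^j$ be the corresponding sketch.

All alphabets stay bounded. By Lemmas 1 and 2, except with probability $O(\eta)$, all estimates are accurate and

$$G_{V^{j-1}}(A)-\tau|A|\le\gamma_j(A)\le G_{V^{j-1}}(A)\qquad\text{for all }j,A.$$

Then for every $B$, by Lemma 1 and the choice of $A_j$,

$$\begin{aligned}G_{V^j}(B)&\le G_{V^j}(B\cup A_j)=G_{V^{j-1}}(B\cup A_j)-\gamma_j(A_j)\\&\le\gamma_j(B\cup A_j)-\gamma_j(A_j)+\tau|B\cup A_j|\\&\le(\kappa_j+\tau)|B|+\tau|A_j|+2\eta .\end{aligned}\tag{2}$$

Comparing $A_{j+1}$ with the empty set gives $\kappa_{j+1}|A_{j+1}|\le G_{V^j}(A_{j+1})+\eta$. With (2), this yields $2\tau|A_{j+1}|\le\tau|A_j|+3\eta$. Since $3\eta<\tau$, we get $|A_{j+1}|\le|A_j|/2$, and hence $|A_r|\le1$.

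For every nonempty $B$, (2) now gives

$$G_{V^r}(B)\le\big((3r-1)\tau+2\eta\big)|B|\le3r^2t|B|.$$

Apply Lemma 3 and let $\eta\to0$. ■

## 4. Matching lower bounds

In the hard instances every hypothesis is a single Boolean feature. The true feature of each view is hidden among decoys that have the same correlation with $U_i$.

**Lemma 6** *Let $P_z$ be finitely many explanations inducing the same law of $U$, with weights $q_z$. Let $t_i^z>0$ satisfy $G_{P_z}(A)<\sum_{i\in A}t_i^z$ for all $z$ and all nonempty $A$. Then there are classes $C_i^z$ of size $\lceil e^{t_i^zm}\rceil$, and a prior on IGL problems with $\pi\in\Pi$ and target in $\bigcup_z\prod_iC_i^z$, under which every learner has expected loss at least*

$$\min_g\sum_zq_z\,\mathbf E_{P_z}\ell(y,g(U))-o(1).$$

**Proof:** View $i$ consists of $U_i$ and one bit for each element of the disjoint union of the sets $C_i^z$. Each hypothesis outputs its own bit. A bit belonging to $C_i^z$ is a *decoy* if it is drawn from $P_z(y_i=\cdot\mid U_i)$ with fresh randomness.

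The prior draws $z\sim q$ and then $c^*$ uniformly from $\prod_iC_i^z$. To generate an example, draw $(y,U)\sim P_z$, set $x_0=U_0$, set the bit of $c_i^*$ to $y_i$, and make all other bits decoys. This satisfies IGL.

Fix $z$. Consider the training sample together with one test example and its labeling. We compare its law, averaged over $c^*$, with the *null* law in which all bits are decoys. The likelihood ratio $\Lambda$ is the average over $c\in\prod_iC_i^z$ of

$$\Lambda_c=\prod_{s=1}^m\frac{P_z(y=c(x^s)\mid U^s)}{\prod_iP_z(y_i=c_i(x_i^s)\mid U_i^s)}\cdot\prod_i\frac{\mathbf 1[c_i(x_i^{\rm test})=y_i^{\rm test}]}{P_z(y_i^{\rm test}\mid U_i^{\rm test})}.$$

Under the true law, condition on $c^*$ and on all the pairs $(y,U)$. Call this information $\mathcal F$. Suppose $c$ coincides with $c^*$ exactly in the categories of $A$. Its other bits are independent decoys, and averaging over them gives

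$$\mathbf E[\Lambda_c\mid\mathcal F]=\prod_{s=1}^m\frac{P_z(y_A^s\mid U^s)}{\prod_{i\in A}P_z(y_i^s\mid U_i^s)}\cdot\prod_{i\in A}\frac1{P_z(y_i^{\rm test}\mid U_i^{\rm test})}.$$

This equals 1 for $A=\emptyset$. Otherwise, by the law of large numbers, it is $\exp(mG_{P_z}(A)+o(m))$ in probability, while the fraction of such $c$ is at most $\exp(-m\sum_{i\in A}t_i^z)$. So $\mathbf E[\Lambda\mid\mathcal F]\le1+o(1)$ in probability.

By Jensen's inequality, $\mathbf E\,\Lambda^{-1/2}\ge1-o(1)$. This expectation is the Hellinger affinity of the two laws, so their total variation distance tends to zero.

It remains to bound the loss under the null, with $z\sim q$. There the training sample is independent of $z$ and of the test example, because all $P_z$ induce the same law of $U$. Each test view is a function of $U_i$ and independent randomness. The learner's prediction is thus a random rule $g$, independent of $z$ and of the test pair $(y,U)$, and the bound follows. ■

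**Theorem 7** *For every $\Pi$, $\lambda$, $\ell$ and $t>0$,*

$$\Phi(t-)\le\liminf_m\mathrm{opt}_m(t)\le\limsup_m\mathrm{opt}_m(t)\le\Phi(t+).$$

*In particular, $\mathrm{opt}_m(t)\to\Phi(t)$ for all but countably many $t$. For product classes,*

$$\Phi^\times(t-)\le\liminf_m\mathrm{opt}^\times_m(t)\le\limsup_m\mathrm{opt}^\times_m(t)\le\min\{\Phi^\times(3r^2t),\ \Phi(Lt+)\}.$$

**Proof:** The upper bounds follow from Theorems 4 and 5. For the lower bounds, fix $t'<t$.

Given a family in the definition of $\Phi(t')$, put

$$t_i^z=G_{P_z}([i])-G_{P_z}([i-1])+\frac{t-t'}{2L}.$$

By monotonicity and supermodularity, these numbers satisfy the hypothesis of Lemma 6. For each $z$ they sum to less than $t$, so $\bigcup_z\prod_iC_i^z$ has size at most $e^{tm}$ for large $m$.

Given a family in the definition of $\Phi^\times(t')$, put $t_i^z=(t+t')/2$ and $C_i=\bigcup_zC_i^z$.

In both cases, take the supremum over families and let $t'\to t$. ■

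## 5. Explicit curves

We now evaluate the optimum for product classes. In each result below, the factor $3r^2$ disappears.

### 5.1. The value of an unlabeled example

In this subsection the loss is $\mathrm{err}$, and $0<p_i<1/2$ for all $\pi\in\Pi$. By compactness, the $p_i$ stay away from both endpoints.

For a random variable $O$, let $\mathrm{js}_i(O)$ be the Jensen–Shannon divergence between its laws given $y_i=0$ and given $y_i=1$. Equivalently, it is the mutual information across the channel $y_i\to O$ when the input is uniform. Define

$$\rho_i(\pi)=\mathrm{js}_i(x_0,y_{-i})=\lambda\ln2+(1-\lambda)\,\mathrm{js}_i(y_{-i}).$$

For an explanation, let $\beta_i=\Pr[y_i=1\mid U_i]$, and let $e_i=\mathbf E\min(\beta_i,1-\beta_i)$ be the Bayes error of category $i$.

**Lemma 8** *If $O$ and $U_i$ are independent given $y_i$, then $I(y_i;O\mid U_i)\ge2\,\mathrm{js}_i(O)\,e_i$.*

**Proof:** The information across the channel $y_i\to O$ is concave in the input probability $\beta$ and vanishes at 0 and 1. So it is at least $2\,\mathrm{js}_i(O)\min(\beta,1-\beta)$. Average over $\beta=\beta_i$. ■

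**Lemma 9** *Suppose $\rho_i(\pi)>0$ for all $i$ and $\pi\in\Pi$. Let $P,P'$ induce the same law of $U$ and have all Bayes errors at most $s$. Let $g$ be the coordinatewise Bayes rule of $P$. As $s\to0$, the error of $g$ under $P'$ is at most $(1+O(\sqrt s))\sum_ie_i(P')$, uniformly over alphabets.*

**Proof:** If $\lambda>0$ then $P=P'$, so assume $\lambda=0$ and fix $i$. Since $\rho_i$ is bounded below on $\Pi$, there is a set $T$ such that

$$P(y_{-i}\in T\mid y_i=1)-P(y_{-i}\in T\mid y_i=0)=\Omega(1).$$

For small $s$, the same holds with $g(U)_{-i}$ in place of $y_{-i}$.

The function $\Pr[g(U)_{-i}\in T\mid U_i]$ is the same under $P$ and $P'$. Under $P$ it is affine in $\beta_i$, with slope $\Omega(1)$. Under $P'$ it is affine in the posterior $\beta_i'$, with bounded coefficients. Therefore

$$\beta_i=(1-\beta_i')\,\theta_0+\beta_i'\,\theta_1$$

for some bounded constants $\theta_0,\theta_1$.

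Outside an event of probability $O(\sqrt s)$, both posteriors are within $\sqrt s$ of $\{0,1\}$. Moreover, $\beta_i'$ is near each endpoint with probability $\Omega(1)$. So $\theta_0$ and $\theta_1$ are within $O(\sqrt s)$ of $\{0,1\}$. Taking expectations gives $p_i=(1-p_i')\theta_0+p_i'\theta_1$. Since $p_i$ and $p_i'$ stay away from $0$ and $1/2$, the pair $(\theta_0,\theta_1)$ must be near $(0,1)$.

Thus $|\beta_i-\beta_i'|=O(\sqrt s)$ almost surely. The rule $g_i$ departs from the Bayes rule of $P'$ only where $\beta_i'=\frac12\pm O(\sqrt s)$, which costs a factor $1+O(\sqrt s)$. Sum over $i$. ■

**Theorem 10** *Suppose $\rho_i(\pi)>0$ for all $i$ and $\pi\in\Pi$. As $t\to0$, both $\liminf_m\mathrm{opt}^\times_m(t)$ and $\limsup_m\mathrm{opt}^\times_m(t)$ equal $(K+o(1))\,t$, where*

$$K=\max_{\pi\in\Pi}\sum_{i=1}^L\frac1{2\rho_i(\pi)}.$$

*If instead $\rho_i(\pi)=0$ for some $i$ and $\pi\in\Pi$, both are at least the corresponding $p_i$, for every $t$.*

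**Proof:** *Lower bound.* Fix $\pi$. When $y_i=b$, let $U_i$ be a blank with probability $a_i/(2\Pr[y_i=b])$, and let $U_i=y_i$ otherwise. A blank has probability $a_i$ and leaves $y_i$ uniform. By the chain rule,

$$H(y_A\mid U)\ge\sum_{i\in A}H(y_i\mid U,y_{-i})=\sum_{i\in A}a_i(\ln2-\rho_i).$$

So $G(A)\le\sum_{i\in A}a_i\rho_i$. Take $a_i=t'/\rho_i$ with $t'<t$. For any rule, the probability that $i$ is the only blank category and is mislabeled is $a_i/2-O(t^2)$. These events are disjoint, so Theorem 7 gives the lower bound $Kt-O(t^2)$. If $\rho_i=0$, take instead $a_i=2p_i$ and all other $a_j=0$.

*Upper bound.* Fix a small $\theta>0$, and use Lemmas 2 and 3 with $\eta=t^2$. Their failure events contribute $O(t^2)$.

First run Refine with $A=[L]$ on $\theta m$ examples. This gives a sketch $V$ with $G_V([L])=O(t/\theta)$. By Lemmas 1 and 8,

$$G_V([L])\ge G_V([L])-G_V([L]\setminus\{i\})=I(y_i;x_0,y_{-i}\mid V_i)\ge2\rho_i\,e_i(V).$$

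So all Bayes errors of $V$ are $O(t/\theta)$.

Let $V_{-i}$ consist of all coordinates of $V$ other than $i$, including $x_0$. Given either value of $y_i$, it determines $(x_0,y_{-i})$ with error probability $O(t/\theta)$. By data processing and uniform continuity, $\mathrm{js}_i(V_{-i})\ge\rho_i-o(1)$ as $t\to0$.

Next, for each $i$, run Refine from $V$ with $A=\{i\}$. All $L$ runs share one fresh batch of $(1-2\theta)m$ examples. They produce $W_i$ with

$$I(y_i;V_{-i}\mid W_i)\le\frac t{1-2\theta}+O(t^2).$$

For small $t$, Lemma 8 gives $e_i(W)\le t/\big(2(1-3\theta)\rho_i(\pi)\big)$ for all $i$.

Finally, apply Lemma 3 to $(x_0,W_1,\dots,W_L)$, with $\mathcal J$ the explanations that satisfy these $L$ inequalities. By Lemma 9, $\mathrm{val}(\mathcal J)\le(1+o(1))Kt/(1-3\theta)$. Let $t\to0$ and then $\theta\to0$. ■

Let $\psi(q)=H_b(q/2)-H_b(q)/2$, where $H_b$ is the binary entropy. This is the Jensen–Shannon divergence between the constant 0 and a Bernoulli($q$) bit. It increases with $q$. It is at least $(q\ln2)/2$, since with probability $q/2$ the output reveals the input.

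**Corollary 11** *Let $\lambda=0$, $L\ge2$ and $\Pi=\Pi_\alpha(R)\neq\emptyset$.*

1. *If no two legal labelings differ in just one category, as in the "exactly one" ontology, then $K=L/(2\ln2)$. This is also the constant for fully labeled data.*
2. *For the "at most one" ontology, $K=L\big/\big(2\psi\big(\tfrac{(L-1)\alpha}{1-\alpha}\big)\big)$.*
3. *For any graph of NAND and subset edges with no isolated vertex, $K\le L/(\alpha\ln2)$.*

**Proof:** In case 1, $y_{-i}$ determines $y_i$, so $\rho_i=\ln2$.

In case 2, $\rho_i=\psi\big(\sum_{j\ne i}p_j/(1-p_i)\big)$. All of these are smallest when every $p_j=\alpha$.

In case 3, one value of $y_i$ forces the label of a neighbor. Under the other value, the neighbor takes the opposite label with probability at least $\alpha$. So $\rho_i\ge\psi(\alpha)$. ■

For comparison, combining Theorems 2 and 4 of Balcan et al. (2013) with Occam's bound gives error about $2Lt$ for "exactly one" and $O(\sqrt{Lt})$ for "at most one". The optimum is about $0.72\,Lt$ in the first case, and linear in $t$ in the second.

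### 5.2. When learning begins

**Theorem 12** *Let $\lambda>0$ and $\Pi=\{\pi\}$, with $0<p_i<1$. Let the loss be the mean of the false positive and false negative rates, averaged over categories. Put*

$$t^*=\max_{A\ne\emptyset}\frac{\sum_{i\in A}H(y_i)-(1-\lambda)H(y_A)}{|A|}.$$

*Then $\mathrm{opt}_m^\times(t)\to\frac12$ for $t>t^*$, and $\limsup_m\mathrm{opt}_m^\times(t)<\frac12$ for $t<t^*$.*

**Proof:** The numerator is the deficit of $A$ when $U_1,\dots,U_L$ are constant. Constant rules have loss $1/2$, so the first claim follows from Theorem 7.

For $t<t^*$, run Refine on a maximizing set $A$. With probability arbitrarily close to 1, its gain is at least $(t^*-t)/2$. By Lemma 1, so is $\sum_iI(y_i;W_i)$.

Let $\Delta_i$ be the total variation distance between the two conditional laws of $W_i$. With probability $1-\Delta_i$, one can draw $W_i$ without looking at $y_i$, so $I(y_i;W_i)\le\Delta_i$. The best rule has loss

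$$\frac1L\sum_i\frac{1-\Delta_i}2\le\frac12-\frac{t^*-t}{4L}.$$

Now apply Lemma 3. ■

As $\lambda\to0$, learning therefore begins at $m=\min_A|A|\ln|C|/\mathrm{TC}(y_A)$. This is Shannon's unicity distance for the most redundant set of categories.

### 5.3. Parity ontologies and co-training

**Theorem 13** *Let $\lambda>0$, $L\ge2$ and $\Pi=\{\pi\}$, where $\pi$ is uniform on the labelings of even weight. Let the loss be the fraction of mislabeled categories. Then $\mathrm{opt}_m^\times(t)$ converges to the solution $\epsilon\in[0,\frac12]$ of*

$$(1-\lambda)\big(1-(1-2\epsilon)^L\big)+2\lambda L\epsilon=\frac{Lt}{\ln2},$$

*and to $\frac12$ if there is no such solution.*

**Proof:** Given an explanation, let $b_i=\mathbf E[(-1)^{y_i}\mid U_i]$ and $b=\prod_ib_i$. Then $\mathbf Eb_i=0$ and $\mathbf E|b_i|=1-2e_i$. The law of $(U_1,\dots,U_L)$ has density $1+b$ with respect to the product of its marginals.

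On $[-1,1]$ we have $(1+b)\ln(1+b)\le2\ln2\cdot\max(b,0)$. Taking expectations under the product law gives

$$\mathrm{TC}(U_1,\dots,U_L)\le\ln2\cdot\prod_i(1-2e_i).$$

Also $\mathrm{TC}(y)=\ln2$ and $H(y_i\mid U_i)\ge2e_i\ln2$. Let $\epsilon$ be the mean of the $e_i$, which is the loss of the best rule. By (1) and the AM–GM inequality,

$$\frac{G([L])}{\ln2}\ge(1-\lambda)\big(1-(1-2\epsilon)^L\big)+2\lambda L\epsilon .$$

Equality holds when each $U_i$ is $y_i$ erased with probability $2\epsilon$. For that explanation $G(A)$ depends only on $|A|$, and is convex in $|A|$ by Lemma 1. So $G(A)\le|A|\,G([L])/L$.

Hence $\Phi^\times(t)=\Phi(Lt)$, and both equal the stated continuous function of $t$. Apply Theorem 7. ■

For $L=2$ the ontology says that the two labels agree. Letting $\lambda\to0$ gives the co-training curve of the introduction, while $\lambda=1$ gives the supervised curve $\min\{\frac12,\ \log_2|C|/(2m)\}$.

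## 6. Open Problems

We do not know whether the factor $3r^2$ for product classes can be removed in general. Our proof of Theorem 5 uses a fresh batch in every round, and reusing data seems to need a new idea. Our definition of $\Phi$ does not bound the alphabets of an explanation, and our proofs give no useful rate of convergence as $L$ grows. It also remains to find the exact curve under the weak dependence condition of Balcan et al. (2013).

## References

Balcan, M.-F., Blum, A., and Mansour, Y. Exploiting ontology structures and unlabeled data for learning. In *ICML*, 2013.

Becker, S. and Hinton, G. E. Self-organizing neural network that discovers surfaces in random-dot stereograms. *Nature*, 355, 1992.

Blum, A. and Mitchell, T. Combining labeled and unlabeled data with co-training. In *COLT*, 1998.

Csiszár, I. and Körner, J. *Information Theory: Coding Theorems for Discrete Memoryless Systems*. Academic Press, 1981.

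Dasgupta, S., Littman, M. L., and McAllester, D. PAC generalization bounds for co-training. In *NIPS*, 2001.

Goldwasser, S., Gruber, D. F., Kalai, A. T., and Paradise, O. A theory of unsupervised translation motivated by understanding animal communication. arXiv:2211.11081, 2022.

Haussler, D., Kearns, M., and Schapire, R. E. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 14, 1994.

Haussler, D., Kearns, M., Seung, H. S., and Tishby, N. Rigorous learning curve bounds from statistical mechanics. *Machine Learning*, 25, 1996.

He, H.-Y. and Li, M. A learnability analysis on neuro-symbolic learning. arXiv:2503.16797, 2025.

Shannon, C. E. Communication theory of secrecy systems. *Bell System Technical Journal*, 28, 1949.

Steinberg, Y. Resolvability theory for the multiple-access channel. *IEEE Transactions on Information Theory*, 44, 1998.

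Wang, K., Tsamoura, E., and Roth, D. On learning latent models with multi-instance weak supervision. In *NeurIPS*, 2023.

Wyner, A. D. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21, 1975.

Yang, Y. and Barron, A. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27, 1999.
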